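# Limits of Sequential Learning for Jointly Separable Structured Prediction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth, Small and Titov (2009) proposed training the $T$ classifiers of a constrained predictor one at a time, easiest first, and freezing each once it is trained. We ask how well this protocol can do when the problem is only known to be solvable by joint training. We consider linear classifiers with features in the unit ball and unlimited data, and assume that weights of total norm $R$ separate the data with Hamming margin. With $2^\kappa$ legal outputs, the optimal worst-case per-variable error of sequential learning is

$$\Theta\big(\min\{1,\;R\sqrt\kappa/T\}\big),$$

provided $T\ge4\kappa$ and $R\ge520\sqrt\kappa$. The lower bound holds for every learner that sees the features of unfrozen classifiers only separately or in batches of bounded size. The upper bound is attained by training in a uniformly random order. The easiest-first order is not optimal: it can have constant error with four legal outputs and $R=10\sqrt T$, where a random order has error $O(1/\sqrt T)$.

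## 1 INTRODUCTION

A structured predictor is often assembled from many local classifiers whose outputs must satisfy constraints. To rank a list of items, for example, one may use a classifier for each pair of items and require the answers to be transitive. The classifiers can be trained in isolation, with constraints imposed only at test time, or jointly, by inference based training (IBT) (Punyakanok et al., 2005).

Roth, Small and Titov (2009), henceforth RST, introduced a third protocol, sequential learning (SL). It repeatedly selects the sub-problem that currently looks easiest, trains its classifier with the help of the earlier ones, and freezes it. Their analysis favors SL when each sub-problem, in some order, becomes separable given its predecessors. In particular, the first sub-problem must be separable by itself. They also give a three-variable example in which SL succeeds although no sub-problem is easy in isolation. This suggests that their hypothesis can be weakened.

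In this paper we determine how far it can be weakened. We assume only what makes the training term in their IBT bound vanish, namely joint separability with Hamming margin by weights of norm $R$. Features lie in the unit ball. We give the learner exact distributions in place of samples, so that all remaining error is due to the protocol. Let $\mathcal C$ be the set of legal outputs. We prove three things.

1. No sequential learner, whatever its order, loss function or running time, has worst-case error below order $\min\{1,R\sqrt{\ln|\mathcal C|}/T\}$, in the parameter range stated in the abstract. With two legal outputs and $R=130T$, the error stays constant even if a quarter of all classifiers may be trained jointly in each step.
2. One pass in a random order attains this rate for every constraint set. The learner uses $R$ to set a margin parameter and may stop early.
3. The easiest-first order can have constant error at $R=10\sqrt T$ with four legal outputs. When all labels are constrained to be equal and difficulty is measured by penalized log-loss, its threshold is $R\asymp T^{3/4}$. The threshold for a random order is $R\asymp T$.

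To our knowledge, no guarantee for SL under joint separability and no lower bound against all sequential learners was previously known.

The closest line of work is networked information aggregation (Kearns et al., 2025), in which agents holding different features fit predictors in sequence. It has been extended to logistic models, and tight rates are known (Bateni et al., 2026a,b; Pal, 2026). Those rates improve as the same features recur along a path, and the lower bounds concern the prescribed regression updates. Here each classifier is trained once, there are many constrained outputs, and the update rule is arbitrary. Our lower bound starts from an observation also used by Kearns et al.: a feature may be valuable only because a later feature cancels its noise.

Our upper bound adapts the edge argument from boosting (Freund and Schapire, 1997; Collins et al., 2002) and uses the softmax-margin loss (Gimpel and Smith, 2010). Boosting and randomized coordinate descent (Nesterov, 2012; Lu and Mazumder, 2020) may return to a useful coordinate, whereas SL may not. We handle this by comparing the unused coordinates with the whole set through uniform convergence, as Shamir (2016) does for examples sampled without replacement. When coordinates can be reused, the standard guarantees for greedy selection are at least as good as those for random selection (Nutini et al., 2015). Freezing reverses this comparison.

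Section 2 defines the model and the algorithm. Section 3 proves the matching bounds. Section 4 evaluates the easiest-first order on two explicit problems. We have not optimized constants.

## 2 SEQUENTIAL LEARNING

An example $(x,y)$ is drawn from a distribution $D$. The output $y$ lies in a known set $\mathcal C\subseteq\{-1,1\}^T$ with $|\mathcal C|\ge2$, and we write $k=\ln|\mathcal C|$. Classifier $j$ has a feature vector $x_j$ with $\|x_j\|\le1$ and a weight vector $w_j$. All norms are Euclidean, and $\|w\|^2=\sum_j\|w_j\|^2$. The score and the prediction are

$$\phi_w(x,y')=\tfrac12\sum_{j=1}^T y'_j\,w_j\cdot x_j,\qquad \hat y_w(x)=\arg\max_{y'\in\mathcal C}\phi_w(x,y').$$

Ties are broken lexicographically in favor of $+1$. With $d$ the Hamming distance, the per-variable error is $\mathrm{err}(w)=\mathbb E_D\,d(\hat y_w(x),y)/T$. The structured hinge loss is

$$H(u)=\frac1T\,\mathbb E_D\max_{y'\in\mathcal C}\Big[d(y',y)-\sum_{j:\,y'_j\ne y_j}y_j\,u_j\cdot x_j\Big].$$

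We call $D$ **$R$-separable** if $H(u)=0$ for some $u$ with $\|u\|\le R$. Such a $u$ has zero error. If every classifier has weights of norm at most $B$, then one can take $R=B\sqrt T$.

A **sequential learner with batch size $L$** maintains a set $F$ of frozen classifiers, initially empty. Each step has three parts.

1. For every $j\notin F$, the learner is given the joint law of $(y,x_F,x_j)$.
2. It selects a nonempty set $G$ of at most $L$ unfrozen classifiers and is given the joint law of $(y,x_F,x_G)$.
3. It sets the weights of $G$ irrevocably and adds $G$ to $F$.

The learner knows $\mathcal C$ and $R$, may randomize, and has unlimited memory and time. Unset weights are zero, and stopping early means freezing the remaining classifiers at zero. With exact expectations, the algorithm in Figure 1 of RST is such a learner with $L=1$.

For $L=1$, let $s_t$ be the classifier chosen in step $t$, and let $w^{(t)}$ be the weights after that step. RST analyze the prediction made at each stage, so we also consider the **stage error**. Let $P_w(y'\mid x)\propto e^{\phi_w(x,y')}$ on $\mathcal C$. Stage $t$ predicts the more probable value of $y_{s_t}$ under $P_{w^{(t)}}$, with ties going to $+1$. The stage error is the error probability of this prediction, averaged over $t$.

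Our algorithm, shown in Figure 1, uses the objective

$$\Phi(w,\mu)=\mathbb E_D\ln\sum_{y'\in\mathcal C}e^{\phi_w(x,y')-\phi_w(x,y)+\mu\,d(y',y)}+\tfrac12\|w\|^2 .$$

```
input: λ ≥ 0
w = 0;  draw a uniformly random order s_1, ..., s_T
for t = 1 : T do
    minimize Φ(w, λt/T) over w_{s_t}, with all other weights fixed
end for
```
*Figure 1: Sequential learning in random order*

Step $t$ needs only the law of $(y,x_{s_1},\dots,x_{s_t})$. Since $P_w(y\mid y_j,x)$ does not depend on $w_j$, a step with $\lambda=0$ minimizes the penalized log-loss

$$\mathbb E_D[-\ln P_w(y_j\mid x)]+\tfrac12\|w_j\|^2 \tag{1}$$

for $j=s_t$. Apart from the penalty, this differs from the likelihood step of RST in one respect. They count each extendable partial assignment once, while $P_w$ counts all its legal extensions. The two agree when $\mathcal C$ is a subgroup of $\{-1,1\}^T$, as it is in every hard example below.

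## 3 ANALYSIS

We first prove the lower bound, and then show that Figure 1 attains it.

### 3.1 LOWER BOUND

In our construction each classifier has two features that look identical. The noise in one of them is cancelled by a hidden partner, and the other is a decoy. A further noise term cancels only across a whole block of classifiers, so identifying a few partners does not help.

**Theorem 1.** *Let $\kappa\ge1$ be an integer, $T\ge4\kappa$ and $R\ge520\sqrt\kappa$. Let $m$ be the largest multiple of $4$ not exceeding $\min\{R/(130\sqrt\kappa),\,T/\kappa\}$. There is a set $\mathcal C$ of size $2^\kappa$ with the following property. For every sequential learner with batch size at most $m/4$, there is an $R$-separable distribution, with two features per classifier, on which the final weights $w$ satisfy*

$$\mathbb E\,\mathrm{err}(w)\;\ge\;\frac{3\kappa m}{512\,T}\;\ge\;\frac1{45000}\min\Big\{1,\frac{R\sqrt\kappa}{T}\Big\}.$$

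*For batch size $1$, the same bound holds for the expected stage error.*

*Proof.* The second inequality holds because $m$ is at least half of the minimum that defines it.

**Construction.** Form $\kappa$ disjoint blocks of $m$ variables. The constraints require the labels within each block to be equal. All other variables have label $+1$ and zero features.

The hidden parameters are a uniformly random perfect matching of each block and independent uniform indices $\sigma_j\in\{1,2\}$. Given these, an example is drawn as follows. The output $y$ is uniform on $\mathcal C$. Independently, draw uniform signs $\xi_j,\nu_j,\zeta_j$. They are independent except that $\xi_{j'}=-\xi_j$ when $j$ and $j'$ are matched. Let $\bar\zeta$ be the average of $\zeta$ over the block of $j$, and put $\gamma=1/(26\sqrt m)$. Define

$$z_{j,\sigma_j}=\xi_j+(\zeta_j-\bar\zeta)+\gamma,\qquad z_{j,3-\sigma_j}=\nu_j+(\zeta_j-\bar\zeta)+\gamma,\qquad x_j=y_jz_j/5 .$$

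Then $\|x_j\|\le\sqrt2(3+\gamma)/5<1$.

Let $u_j$ have weight $5/\gamma$ on feature $\sigma_j$ and weight zero on the decoy. In each block all noise cancels, so $\sum_jy_ju_j\cdot x_j=m$. Any competing output flips a union of blocks, and hence $H(u)=0$. Also $\|u\|^2=25\kappa m/\gamma^2=130^2\kappa m^2\le R^2$.

**The learner weights many decoys.** For any set $S$, the law of $(y,x_S)$ depends on the hidden parameters only through the matched pairs contained in $S$ and their values of $\sigma$. Indeed, if the partner of $j$ is outside $S$, then $\xi_j$ and $\nu_j$ are interchangeable.

Call an index *exposed* if it or its partner is frozen. At the start of each step, reveal to the learner all exposed pairs and their values of $\sigma$. This determines every law in part 1 of the step. By induction on the steps, conditionally on what has been revealed, the matching of the unexposed indices in each block is uniform and their values of $\sigma$ are independent and uniform.

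The law in part 2 additionally reveals only the unexposed pairs lying inside $G$ and their values of $\sigma$. Call $j\in G$ *blind* if it is unexposed and its partner is outside $G$. For such a $j$, the index $\sigma_j$ is still uniform when $w_j$ is chosen. Call a blind index *spoiled* if

$$|w_{j,3-\sigma_j}|\ge|w_{j,\sigma_j}|. \tag{2}$$

A blind index is spoiled with conditional probability at least $1/2$.

Fix a block. Consider a step that begins with $r>m/2$ unexposed indices in this block, of which $G$ contains $l\le m/4$. Each of these $l$ indices has its partner in $G$ with probability $(l-1)/(r-1)\le1/2$. The step therefore produces at least $l/4$ spoiled indices in conditional expectation.

The step exposes at most $2l$ indices of the block, so the values of $l$ over all such steps sum to at least $m/4$. The block thus has at least $m/16$ spoiled indices in expectation. It never has more than $m/2$, since a pair contains at most one. Consequently, with probability at least $1/16$, it has at least $m/32$ spoiled indices. Call the block *spoiled* in that case.

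**A spoiled block is often misclassified.** Consider the weights at any time during the run. Inequality (2) holds for every spoiled index, trivially so if its weights are still unset. Let $W_j=w_{j,1}+w_{j,2}$, and let $\bar W$ be the block average of $W_j$.

Both the joint prediction and the stage prediction label the block by the sign of $\sum_jw_j\cdot x_j$. With sums taken over the block,

$$5\sum_jy_jw_j\cdot x_j=\gamma m\bar W+N,$$

where

$$N=\sum_j(W_j-\bar W)\zeta_j+\sum_jw_{j,3-\sigma_j}\nu_j+\sum_{\text{pairs }\{j,j'\}}(w_{j,\sigma_j}-w_{j',\sigma_{j'}})\,\xi_j .$$

This is a weighted sum of independent uniform signs. Let $\omega^2$ be its variance. By (2) and the inequality $(a-b)^2+a^2/4\ge b^2/5$,

$$\omega^2\ge\sum_{j\text{ spoiled}}\Big[(W_j-\bar W)^2+\frac{W_j^2}{4}\Big]\ge\frac{m\bar W^2}{160}.$$

Therefore $\gamma m|\bar W|\le\omega\sqrt{160}/26\le\omega/2$.

If $\omega=0$, the block's score is identically zero and its error is $1/2$. Otherwise, $\mathbb EN^4\le3\omega^4$, and the Paley–Zygmund inequality gives $\Pr(N^2>\omega^2/4)\ge3/16$. By symmetry, $\Pr(N<-\omega/2)\ge3/32$. On that event the whole block is misclassified.

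Both error measures are thus at least $3m/(32T)$ times the number of spoiled blocks. That number has expectation at least $\kappa/16$ over the hidden parameters and the learner's randomness. Some fixed value of the hidden parameters attains this average. $\square$

For $\kappa=1$, $R=130T$ and $T$ divisible by $4$, the theorem allows batches of size $T/4$. The obstacle therefore persists under a substantial amount of joint training.

### 3.2 MATCHING UPPER BOUND

The difficulty is that the useful classifiers might be spent before they are needed. In a random order, the unused classifiers remain representative of all of them, simultaneously for all legal outputs.

**Lemma 1.** *Let $A\subset\mathbb R^T$ be a nonempty set of at most $e^k$ vectors, each satisfying $|a_j|\le b_j$ for all $j$. For a uniformly random order, put $U_t=\{s_t,\dots,s_T\}$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\max_{a\in A}\Big[\frac1T\sum_{j=1}^Ta_j-\frac1{|U_t|}\sum_{j\in U_t}a_j\Big]\le\frac{6\|b\|\sqrt k}{T}.$$

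*Proof.* Let $r=|U_t|$. Draw independent uniform indices $J_1,\dots,J_r$, and extend their set of values uniformly at random to a set $U$ of size $r$. Then $U$ is distributed as $U_t$. By symmetry, $\mathbb E[\sum_ia_{J_i}\mid U]=\sum_{j\in U}a_j$.

By Jensen's inequality, replacing the average over $U_t$ by the average over the $J_i$ can only increase the expected maximum (this is the comparison of Hoeffding, 1963). Symmetrize with independent uniform signs $\delta_i$, and apply the standard bound $\mathbb E\max_{v\in V}\sum_i\delta_iv_i\le\max_{v\in V}\|v\|\sqrt{2\ln|V|}$ for finite $V$. The term for $t$ is then at most

$$\frac2r\,\mathbb E\sqrt{2k\sum_ib_{J_i}^2}\;\le\;2\|b\|\sqrt{\frac{2k}{rT}}.$$

Finally, $\sum_{r\le T}r^{-1/2}\le2\sqrt T$ and $4\sqrt2<6$. $\square$

The next theorem does not require separability.

**Theorem 2.** *Let $\mathcal C$ and $D$ be arbitrary, let $R>0$ and $\|u\|\le R$, and put $\varepsilon=R\sqrt k/T$.*

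*(a) Run Figure 1 with $\lambda=\sqrt k/R$. Stop before step $\tau$, chosen independently and uniformly from $\{\lfloor T/2\rfloor+1,\dots,T\}$. Then*

$$\mathbb E\,\mathrm{err}(w^{(\tau-1)})\le4H(u)+34\varepsilon .$$

*(b) Run Figure 1 to the end with $\lambda=0$. Then the expected stage error is at most $4H(u)+32\varepsilon+24\sqrt{k/T}$.*

*Proof.* Put $\mu_t=\lambda t/T$. For each example, define a distribution on $\mathcal C$ by

$$q_t(y')\propto\exp\big(\phi_{w^{(t-1)}}(x,y')+\mu_t\,d(y',y)\big).$$

Let $p_{t,j}=q_t\{y':y'_j\ne y_j\}$, and define

$$e_t=\frac1T\sum_j\mathbb E_D\,p_{t,j},\qquad g_{t,j}=\mathbb E_D[p_{t,j}\,y_jx_j],\qquad\bar e=\frac1T\sum_t\mathbb E\,e_t .$$

The quantities $q_t$, $e_t$ and $g_{t,j}$ depend on the order only through $s_1,\dots,s_{t-1}$.

**The gradients are small in total.** For $j\in U_t$, the gradient of $\Phi(\cdot,\mu_t)$ with respect to $w_j$ at $w^{(t-1)}$ is $-g_{t,j}$. The Hessian in $w_j$ is everywhere at most $(\frac14+1)I$. Step $t$ therefore decreases $\Phi(\cdot,\mu_t)$ by at least $\frac25\|g_{t,s_t}\|^2$.

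The function $\Phi(w^{(t-1)},\cdot)$ is convex and has derivative $Te_t$ at $\mu_t$. Raising $\mu$ from $\mu_{t-1}$ to $\mu_t$ thus increases it by at most $\lambda e_t$. Since $\Phi(0,0)=k$ and $\Phi(w,\mu)\ge\frac12\|w\|^2$, summing over steps gives

$$\frac25\sum_t\mathbb E\|g_{t,s_t}\|^2\le k+\lambda T\bar e,\qquad \frac12\,\mathbb E\|w^{(t)}\|^2\le k+\lambda T\bar e\quad\text{for all }t. \tag{3}$$

**Large error forces large gradients.** Fix an example, and let $h(x,y)$ be its hinge loss, so that $\mathbb E_Dh=H(u)$. For $y'\in\mathcal C$, put $a_j(y')=\mathbf 1[y'_j\ne y_j]\,y_ju_j\cdot x_j$. Then $|a_j(y')|\le\|u_j\|$, and

$$\frac{d(y',y)}T\le h(x,y)+\frac1T\sum_ja_j(y')\le h(x,y)+\frac1{|U_t|}\sum_{j\in U_t}a_j(y')+\Delta_t(x,y).$$

Here $\Delta_t(x,y)$ is the maximum in Lemma 1 for the set $\{a(y'):y'\in\mathcal C\}$. It does not depend on $y'$, so we may average the inequality over $y'\sim q_t$ even though $q_t$ depends on the order. Averaging over $D$ as well gives

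$$e_t\le H(u)+\frac1{|U_t|}\sum_{j\in U_t}u_j\cdot g_{t,j}+\mathbb E_D\Delta_t .$$

Given the past, $s_t$ is uniform on $U_t$. Lemma 1, the Cauchy–Schwarz inequality and (3) now yield

$$\bar e\le H(u)+6\varepsilon+\frac1T\,\mathbb E\sum_tu_{s_t}\cdot g_{t,s_t}\le H(u)+6\varepsilon+\frac RT\sqrt{\tfrac52(k+\lambda T\bar e)} . \tag{4}$$

**Part (a).** Here $\lambda T=k/\varepsilon$. The last term of (4) equals $\sqrt{\frac52\varepsilon(\varepsilon+\bar e)}$, which is at most $\frac54\varepsilon+\frac12(\varepsilon+\bar e)$. Hence $\bar e\le2H(u)+16\varepsilon$.

Abbreviate $\phi(y')=\phi_{w^{(t-1)}}(x,y')$ and $d(y')=d(y',y)$. The logarithm of the normalizer of $q_t$ equals $\mathbb E_{q_t}[\phi+\mu_td]$ plus the entropy of $q_t$. That entropy is at most $k$, so every $\tilde y\in\mathcal C$ satisfies

$$\phi(\tilde y)+\mu_td(\tilde y)\le\mathbb E_{q_t}[\phi+\mu_td]+k . \tag{5}$$

Taking $\tilde y$ to maximize $\phi$ gives $d(\tilde y)\le\mathbb E_{q_t}d+k/\mu_t$. For $t>T/2$, it follows that $\mathrm{err}(w^{(t-1)})\le e_t+2\varepsilon$. Since $\tau$ ranges over at least $T/2$ values, $\mathbb Ee_\tau\le2\bar e$. This proves (a).

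**Part (b).** Now (4) gives $\bar e\le H(u)+8\varepsilon$. The optimality condition for step $t$ expresses $w_{s_t}$ as the expectation of $y_{s_t}x_{s_t}$ times a probability. Thus $\|w_{s_t}\|\le1$, and the step changes the log-odds of $y_{s_t}$ by at most $1$.

If stage $t$ errs on an example, the wrong label has probability at least $1/2$ after the step. Before the step it therefore had probability $p_{t,s_t}\ge1/(1+e)>1/4$. So stage $t$ has error at most $4\,\mathbb E_Dp_{t,s_t}$.

Apply Lemma 1 to the vectors $a_j(y')=-\mathbf 1[y'_j\ne y_j]$ with $b_j=1$, and average over $q_t$ as before. This gives

$$\frac1T\sum_t\mathbb E\,\mathbb E_Dp_{t,s_t}\le\bar e+6\sqrt{k/T},$$

which proves (b). $\square$

Theorems 1 and 2(a) determine the optimal error.

**Corollary 1.** *Let $\kappa\ge1$ be an integer, $T\ge4\kappa$ and $R\ge520\sqrt\kappa$. Over constraint sets of size $2^\kappa$ and $R$-separable distributions, the minimax expected error of sequential learners with batch size $1$ is $\Theta(\min\{1,R\sqrt\kappa/T\})$. If $R\ge\sqrt T$, the same holds for the stage error.*

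As an illustration, consider ranking $M$ items with pairwise classifiers whose jointly separating weights each have norm at most $B$. Then $T=\binom M2$ and $k=\ln M!$. One frozen pass misorders an expected $O(B\sqrt{\ln M/M})$ fraction of the pairs, with no assumption that any pair can be learned in isolation. This is a statement about accuracy. As with the likelihood step of RST, evaluating the objective requires a sum over legal outputs.

**Finite samples.** The IBT bound of RST (their Theorem 2) depends on two quantities. One is the norm of the weights. The other is the training *margin loss*, the largest per-variable error obtainable by changing each score $\phi(x,y')$ by at most $d(y',y)$. Our proof controls both.

Apply part (a) to the empirical distribution of an $R$-separable sample, and let $v=(4/\lambda)w^{(\tau-1)}$. By (3), $\mathbb E\|v\|^2\le544R^2$. Any maximizer $\tilde y$ of the perturbed scores of $v$ satisfies

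$$\phi(\tilde y)+\tfrac\lambda4d(\tilde y)\ge\mathbb E_{q_\tau}\big[\phi-\tfrac\lambda4d\big].$$

Subtracting this from (5) and using $\mu_\tau\ge\lambda/2$ gives $d(\tilde y)\le3\,\mathbb E_{q_\tau}d+4k/\lambda$. The expected margin loss of $v$ is therefore at most $100\varepsilon$. In that bound, freezing costs only a constant factor in the norm and an additive $O(\varepsilon)$.

## 4 EVALUATION OF THE EASIEST-FIRST ORDER

We now keep the training step (1) and choose the order as RST propose. Every unfrozen classifier is fitted, and the one with the smallest estimated error is frozen. We consider two measures of this error: the probability of misclassifying $y_j$, and the minimized value of (1). The examples in this section remain valid, with the same proofs, if the penalty is removed from (1).

### 4.1 FOUR LEGAL OUTPUTS

The first example uses weights of constant size. Its easiest classifiers are frozen with the wrong sign, before the classifiers that would have corrected that sign are trained.

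**Theorem 3.** *For every $T$ divisible by $9$, there is a $10\sqrt T$-separable problem with four legal outputs and scalar features on which the easiest-first order, under either measure, has $\mathrm{err}(w^{(t)})\ge1/15$ for all $t$. Its stage error is at least $1/30$.*

*Proof.* Split the variables into three groups of size $m=T/3$. Their labels are $a$, $b$ and $ab$, where $a$ and $b$ are independent uniform signs. Independently of these, an example is *rare* with probability $1/10$ and *common* otherwise.

Draw $i$ uniformly from $\{0,1,2\}$. Let $\beta_j=-1$ if $j\equiv i\pmod 3$ and $\beta_j=1$ otherwise. Each group consists of consecutive indices, so $\beta$ has average $1/3$ on every group. The values $y_jx_j$ and the separating weights are as follows.

| | group 1 | group 2 | group 3 |
|---|---|---|---|
| $y_jx_j$, common example | $1$ | $\beta_j$ | $\beta_j$ |
| $y_jx_j$, rare example | $-1$ | $\beta_j$ | $0$ |
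| $u_j$ | $-2$ | $12$ | $12$ |

The three group sums of $y_ju_jx_j$ are $(-2m,4m,4m)$ on common examples and $(2m,4m,0)$ on rare ones. A competing output flips exactly two groups, and any two of these sums total at least $2m$. Thus $H(u)=0$, and $\|u\|^2=292m<100T$.

Suppose that only classifiers from group 1 have been frozen. The model then makes both $b$ and $ab$ uniform, so a candidate from group 2 or 3 predicts from its own feature alone. Its error is at least $1/3$, and its log-loss is at least the binary entropy of $1/3$, which exceeds $0.636$.

For a candidate from group 1, the initial gradient has magnitude $0.4$. The first step therefore brings (1) down to at most $\ln2-\frac25(0.4)^2<0.63$. Later candidates from group 1 do at least as well, since they can choose weight zero. A log-loss below $\ln2$ forces the total weight of group 1 to be positive, and the error on $a$ is then $1/10$.

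Under either measure, all of group 1 is therefore frozen first, and its total weight is positive from the first step onward. On a rare example, group 3 has zero features, so the model treats $a$ and $b$ independently and prefers the wrong value of $a$. Any wrong output has distance $2T/3$ from $y$, which gives error at least $1/15$. At $t=0$ the error is $1/2$. Finally, each of the first $T/3$ stages has error $1/10$. $\square$

On this problem, Theorem 2(b) gives stage error $O(1/\sqrt T)$ with the same training step. Only the order differs.

### 4.2 TWO LEGAL OUTPUTS

In Theorem 3, the easiest classifier need not be the one that most improves the joint model. This distinction disappears under the constraint in the three-variable example of RST, where all labels are equal. Selection by (1) then picks the classifier that most decreases $\Phi(\cdot,0)$. Even this rule is polynomially worse than a random order.

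**Theorem 4.** *Let all labels be constrained to be equal, and let the order be easiest-first according to (1).*

*(a) On every $R$-separable distribution, $\min_t\mathrm{err}(w^{(t)})\le11R^2/T^{3/2}$.*

*(b) For every integer $r\ge2$ and $T=2r^4+r^2$, there is a $3T^{3/4}$-separable distribution on which $\mathrm{err}(w^{(t)})\ge1/32$ for all $t$.*

*Proof.* Write $y$ for the common label.

(a) Use the notation of Theorem 2 with $\lambda=0$. Then $\mathrm{err}(w^{(t-1)})\le2e_t$ and $\|g_{t,j}\|\le e_t$. Separability gives $\sum_ju_j\cdot g_{t,j}\ge Te_t$, and it also implies $R^2\ge T$.

Consider the steps with $t-1\le T^2/(4R^2)$. The frozen classifiers contribute at most $e_tR\sqrt{t-1}\le Te_t/2$ to that sum. Since $\sum_j\|u_j\|\le R\sqrt T$, some unfrozen $j$ has $\|g_{t,j}\|\ge e_t\sqrt T/(2R)$. The step thus decreases $\Phi$ by at least $e_t^2T/(10R^2)$.

There are at least $T^2/(4R^2)$ such steps, and the total decrease is at most $\ln2$. Hence some step has $e_t^2\le40(\ln2)R^4/T^3$, which proves the claim.

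(b) Let $y$ and $\alpha$ be uniform signs, and let $S$ be a set of $r^2$ classifiers. For $j\in S$, let the $\beta_j$ be independent signs of mean $1/r$. On the other $2r^4$ indices, let $\beta$ be a uniformly random sign vector with sum $2r^3$. Each of its coordinates also has mean $1/r$. These choices are mutually independent. Set

$$yx_j=\frac{(\alpha,\beta_j)}{\sqrt2}\quad(j\in S),\qquad yx_j=\frac{\mathbf 1[\alpha=-1]\,\beta_j}{\sqrt2}\quad(j\notin S).$$

Take $u_j=(\sqrt2\,T/r^2,\,0)$ on $S$ and $u_j=\sqrt2\,T/r^3$ elsewhere. The margin is $\alpha T+2T\,\mathbf 1[\alpha=-1]=T$. Since $T\le\frac94r^4$, we have $\|u\|^2=6T^2/r^2\le9T^{3/2}$.

We show by induction that all of $S$ is frozen first, with weight zero on every first feature. Suppose this has held so far and $S$ is not exhausted. The signed score $Z=y\sum_jw_j\cdot x_j$ then depends only on the frozen $\beta_j$. Define

$$\psi(v)=\mathbb E\ln\big(1+e^{-Z-v\beta/\sqrt2}\big),$$

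where $\beta$ is an independent sign of mean $1/r$. Note that $\psi'(0)<0$.

For a candidate in $S$, the objective is strictly convex and even in its first weight, so that weight is zero. Its value is $\min_v[\psi(v)+v^2/2]$.

For a candidate outside $S$, the value is $\min_v[\frac12\psi(v)+\frac12\psi(0)+v^2/2]$. This is below $\psi(0)$, so its minimizer has $\psi(v)<\psi(0)$. Using that same $v$, a candidate in $S$ obtains a strictly smaller value. This completes the induction.

When $\alpha=1$, the prediction at every time therefore depends only on $(y\beta_j)_{j\in S}$. These are $r^2$ independent signs of mean $y/r$. Their two possible laws $P$ and $Q$ have affinity $\sum\sqrt{PQ}=(1-r^{-2})^{r^2/2}$. Every test between them has average error at least

$$\tfrac12\sum\min(P,Q)\;\ge\;\tfrac14\Big(\sum\sqrt{PQ}\Big)^2=\tfrac14(1-r^{-2})^{r^2}\;\ge\;\tfrac1{16}.$$

The event $\alpha=1$ has probability $1/2$. $\square$

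On the problem in part (b), Theorem 2 gives error $O(T^{-1/4})$. Table 1 collects the thresholds.

*Table 1: Worst-case behavior on $R$-separable problems with a bounded number of legal outputs, as $T\to\infty$.*

| Learner | Error tends to zero if | Constant error is possible at |
|---|---|---|
| Best sequential learner (attained by random order) | $R=o(T)$ | $R=\Theta(T)$ |
| Easiest-first by (1), all labels equal, best stopping time | $R=o(T^{3/4})$ | $R=3T^{3/4}$ |
| Easiest-first by either measure, four legal outputs | no guarantee claimed | $R=10\sqrt T$ |

These examples do not contradict the theorems of RST, which bound the test error in terms of the training loss. They show that the easiest-first order can leave the training loss large on problems that a random order solves.

## 5 CONCLUSIONS

We have determined, up to constant factors and for unlimited data, how much accuracy is lost by training constrained linear classifiers once and freezing them. Under joint separability with Hamming margin, and in the parameter range of Corollary 1, the loss is $\min\{1,R\sqrt{\ln|\mathcal C|}/T\}$. Sequential learning thus needs no easy first sub-problem when the constraints leave few legal outputs, and no choice of order or training rule improves the worst-case rate. A random order attains the rate, while the easiest-first order does not.

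Our lower bound is a worst case over constraint sets of a given size. Finding the optimal error for a particular family, such as rankings, remains open.
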